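# Highest estimable moment order, for a single record of a Gaussian-copula time series with unknown correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive time series $X_t=\exp Y_t$ is observed at $n$ consecutive times. It is an unknown increasing function of a stationary Gaussian series. The covariance $r$ of that series is unknown, may depend on $n$, and is only required to satisfy $n^{-1}\sum_{k=0}^{n-1}r(k)^2\le n^{-a}$ for some fixed $a>0$. For tails of $Y$ of the type $e^{-y^\rho}$ with $\rho>1$, Angeletti, Bertin and Abry proposed that moments can be estimated up to the critical order $q_c(n^*)$ of $n^*$ independent samples, where $n^*$ is defined from the typical size of the maximum.

It is shown that, when $a$ is small, the sample moment can fail at an arbitrarily small fraction of this order. Nevertheless, $q_c(n^*)$ is the exact limit for estimation. One explicit reweighting of the data, with no tuning parameter, estimates all moments of order $0<q\le(1-\varepsilon)q_c(n^*)$ with polynomially small relative error. At orders above $(1+\varepsilon)q_c(n^*)$, no estimator is consistent over the class, even if $r$ is known. For any continuous marginal law, the same reweighting recovers all tail probabilities above $(n^*)^{-1+\varepsilon}$. The estimator replaces the number of exceedances of a level by the free energy of an artificial random landscape placed on the exceedance times. Its accuracy comes from disorder chaos.

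## 1. Introduction

**Motivation.** Given $n$ observations of a positive stationary series, up to which order can the moment $M(q)=\mathbb E X^q$ be estimated? For independent data and the sample moment
$$S(n,q)=\frac1n\sum_{t=1}^nX_t^q,$$
the answer is known when $Y=\ln X$ has a tail of the type $e^{-y^\rho}$. The ratio $S(n,q)/M(q)$ tends to $1$ below a critical order $q_c(n)$ and to $0$ above it [6]. This is the freezing transition of the Random Energy Model [14]. In multifractal analysis it appears as the linearization effect [2, 4, 19].

For correlated data, Angeletti, Bertin and Abry [1, Section 5] defined an effective sample size $n^*$ from the typical height of the largest observation. They proposed $q_c(n^*)$ as the critical order. Their argument is heuristic, and their estimator of $q_c(n^*)$ needs a known correlation length and constants fitted by simulation. They left the case of unknown correlations open.

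Earlier rigorous work concerns other regimes. For a fixed Gaussian covariance with power-law decay, the maximum behaves as for independent data [7]; see [5, 18] for extremes and tail empirical processes of series built from Gaussian ones. Cascades have a prescribed dependence structure [4, 19]. For Markov series with a fixed parametric copula, it is known that using the copula can improve on the empirical distribution function [13]. Here the covariance is nonparametric, and its correlation scales may be powers of $n$. In this regime the empirical distribution function can have the wrong order of magnitude well inside the observed range.

**Goals, Contributions and Outline.** This paper determines the highest estimable order for Gaussian copulas that satisfy the polynomial ergodicity condition (2). The model is described in Section 2. Section 3 contains two negative results: the sample moment can fail far below $q_c(n^*)$, and every estimator fails above it. Section 4 contains the main result, an estimator that closes this gap without knowledge of the marginal law or of the covariance. A consistent estimator of $q_c(n^*)$ follows. The longer proofs are in the appendices.

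Several ingredients are borrowed. Inference from the ranks of a Gaussian copula [16] and the use of surrogate series [20] are classical. Lemma 5 adapts Chatterjee's argument for disorder chaos [11]. The curvature bound in Lemma 4 is a log-concavity argument of the kind recently used for finite-volume spin glasses [12, 21]; see [3] for the earlier concavity of the limiting free energy. To my knowledge, the estimator and the use of chaos to calibrate an unknown tail are new.

## 2. Class of time series

**Marginal law.** Let $F$ be a continuous distribution function and $h=-\ln(1-F)$. The class $\mathcal C_\rho$, for $\rho>1$, consists of those $F$ for which $h(xy)/h(y)\to x^\rho$ as $y\to+\infty$, for every $x>0$. It contains the log-exponential-power laws of [1], and in particular the log-normal law ($\rho=2$). For $F\in\mathcal C_\rho$ and large $\nu$, set
$$y^\dagger(\nu)=F^{-1}(1-1/\nu),\qquad q_c(\nu)=\frac{\rho\ln\nu}{y^\dagger(\nu)}.$$
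Up to a factor $1+o(1)$, this is the critical order of [1] for $\nu$ independent samples. It is regularly varying in $\ln\nu$, with index $1-1/\rho$.

**Dependence.** Let $(G_t)_{t\in\mathbb Z}$ be a centred stationary Gaussian series with covariance $r$ and $r(0)=1$. Let $\Phi$ be the standard normal distribution function. The observations are
$$Y_t=F^{-1}(\Phi(G_t)),\qquad X_t=e^{Y_t},\qquad t=1,\dots,n. \tag{1}$$
Thus $Y$ and $G$ have the same ranks, and $Y_t>y$ if and only if $G_t>u(y):=\Phi^{-1}(F(y))$. The covariance may depend on $n$. The only assumption is that, for a fixed $a\in(0,1)$,
$$\frac1n\sum_{k=0}^{n-1}r(k)^2\le n^{-a}. \tag{2}$$

**Effective sample size.** As in [1], define $u^\dagger$ and $n^*$ by
$$\mathbb P\Big(\max_{1\le t\le n}G_t\le u^\dagger\Big)=\frac1e,\qquad n^*=\frac1{1-\Phi(u^\dagger)}.$$
The number $n^*$ does not depend on $F$. Under (2), $\ln n^*$ is of order $\ln n$ (Lemma 2).

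**Examples.** For large $n$, condition (2) holds in each of the following cases.

- $r$ is fixed and $|r(k)|\le Ck^{-\gamma}$, with $a<\min(2\gamma,1)$. This includes long memory.
- $|r(k)|\le Ce^{-|k|/\tau}$ with $\tau\le n^{1-a'}$ and $a'>a$. Below the scale $\tau$, the covariance may oscillate or have any number of scales.
- An independent pattern of length $\lceil2n^a\rceil$ is repeated periodically, so that correlations do not decay.

**Interpretation.** Polynomial accuracy requires some condition of this kind. For $r(k)=e^{-|k|/\tau}$, the constant vector has squared Cameron–Martin norm at most $1+n/(2\tau)$. A shift of $G$ by $o((1+n/\tau)^{-1/2})$ therefore cannot be detected, although it changes $F$ by a comparable amount. In this family, polynomial accuracy is possible only if (2) holds for some $a$.

## 3. Critical order: the sample moment and arbitrary estimators

### 3.1. Dominant contribution to a moment

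For $q>0$, write
$$M(q;y_1,y_2)=\int_{y_1}^{y_2}q\,e^{qy-h(y)}\,dy,$$
so that $M(q)=M(q;-\infty,\infty)$. The following form of the saddle-point argument of [1] says on which side of a given level the moment is carried.

**Lemma 1.** *Let $F\in\mathcal C_\rho$ and $\varepsilon\in(0,1)$. Let $\ell\to\infty$ and $h(y_\ell)/\ell\to1$. There are $\theta,d\in(0,1)$, depending only on $\rho$ and $\varepsilon$, with the following properties. Write $y_\pm=(1\pm\theta)y_\ell$.*

*(a) For large $\ell$ and all $0<q\le(1-\varepsilon)\rho\ell/y_\ell$,*
$$M(q;y_-,\infty)+e^{qy_+-h(y_-)}\le e^{-d\ell}M(q).$$

*(b) Uniformly in $q\ge(1+\varepsilon)\rho\ell/y_\ell$, one has $M(q;-\infty,y_+)/M(q)\to0$.*

This lemma and the next two propositions are proved in Appendix C.

### 3.2. Early failure of the sample moment

**Proposition 1.** *Let $a<1/4$, $\tau=n^{1-a}$ and $r(k)=\frac12e^{-|k|/\tau}$ for $k\ne0$. Then (2) holds for large $n$. For every $F\in\mathcal C_\rho$ and $\varepsilon\in(0,1)$,*
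$$S(n,q_n)/M(q_n)\to0\ \text{ in probability whenever }\ q_n\ge(1+\varepsilon)q_c(n^{2a}).$$
*Moreover $q_c(n^{2a})\le\big((4a)^{1-1/\rho}+o(1)\big)\,q_c(n^*)$.*

This series is a slow signal plus white noise, and the mechanism is that of the Generalized Random Energy Model [15]. In the ensemble, a high value of $G$ is shared equally between the two components. In one record, the slow component stops at its own maximum. Higher levels are still reached thanks to the noise, but much less often than their probability indicates.

### 3.3. No estimator beyond the frontier

**Proposition 2.** *Let $F\in\mathcal C_\rho$, and fix any sequence of covariances satisfying (2). Let $q_n\ge(1+\varepsilon)q_c(n^*)$, with $\varepsilon\in(0,1)$. For every sequence of estimators $T_n$, which may depend on the covariances and on $F$, there is $\tilde F\in\mathcal C_\rho$ with $\tilde h(y)-h(y)=O(\ln y)$ under which $T_n/\tilde M(q_n)$ does not tend to $1$ in probability.*

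The laws $F$ and $\tilde F$ have asymptotically the same critical order. If $F$ satisfies the additional smoothness conditions of [1], so does $\tilde F$.

## 4. Estimation

Set $\lambda=\sqrt{\ln n}$, $N=\lfloor n/2\rfloor$ and $I=\{1,\dots,N\}$. Let $\Sigma=(r(s-t))_{s,t\in I}$, and let $\|\cdot\|_\infty$ denote the largest absolute entry of a matrix.

### 4.1. Estimation of the marginal law

#### 4.1.1. Definition

**Covariance.** Put $s_t=1$ if $Y_t$ exceeds the $\lceil n/2\rceil$-th smallest observation, and $s_t=-1$ otherwise. For $0\le k<N$, set
$$\tilde r(\pm k)=\sin\Big(\frac{\pi}{2N}\sum_{t\in I}s_ts_{t+k}\Big).$$
Let $\hat\Sigma$ be a correlation matrix closest to $(\tilde r(s-t))_{s,t\in I}$ in $\|\cdot\|_\infty$. If there are several, take the one of least Frobenius norm.

**Free energy of a set of times.** For a correlation matrix $\Gamma$ on $I$, let $G^\Gamma\sim\mathcal N(0,\Gamma)$. For a deterministic set $A\subset I$, define
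$$W_\Gamma(A)=\mathbb E\ln\Big(1+\sum_{t\in A}e^{\lambda G^\Gamma_t}\Big). \tag{3}$$

**Calibration.** Average this set function over Gaussian exceedance sets:
$$w_\Gamma(u)=\sum_{A\subset I}W_\Gamma(A)\,\mathbb P\big(\{t:G^\Gamma_t>u\}=A\big).$$
The function $w_\Gamma$ is continuous and decreases strictly from $W_\Gamma(I)$ at $-\infty$ to $0$ at $+\infty$. The estimator is
$$\hat F(y)=\Phi\Big(w_{\hat\Sigma}^{-1}\Big(W_{\hat\Sigma}\big(\{t\in I:Y_t>y\}\big)\Big)\Big). \tag{4}$$
It is a distribution function supported on the observations. Its weights depend only on the time-ordered ranks, and it involves none of $a,\varepsilon,\rho$.

#### 4.1.2. Performance: theoretical analysis

**Theorem 1.** *For all $a,\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, let $r$ satisfy (2), and let $F$ be any continuous distribution function. In the model (1), with probability at least $1-n^{-c}$,*
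$$\left|\frac{1-\hat F(y)}{1-F(y)}-1\right|\le n^{-c}\qquad\text{for all $y$ such that }\ 1-F(y)\ge(n^*)^{-1+\varepsilon}.$$

The proof is in Appendix B. In outline, counting fails because a few clusters can hold nearly all the exceedances. The artificial field $G'$ in (3) favours different clusters in each of its realizations.

To quantify this, the constraint $G_t>u$ is compared with a tilt $e^{bG_t}$. The weights become those of the single Gaussian landscape $bG+\lambda G'$. Two independent choices of $G'$ give two imperfectly correlated landscapes, and by chaos their Gibbs measures sit on almost uncorrelated times. The average over $G'$ therefore depends very weakly on the realization of $G$, while it remains sensitive to the level $u$.

### 4.2. Estimation of the moments

Define $\hat M(q)=\int e^{qy}\,d\hat F(y)$.

**Theorem 2.** *Let $a,\varepsilon\in(0,1)$ and $F\in\mathcal C_\rho$. There are $c=c(a,\varepsilon,\rho)>0$ and $n_0=n_0(a,\varepsilon,F)$ such that, for $n\ge n_0$ and every $r$ satisfying (2),*
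$$\mathbb P\left(\sup_{0<q\le(1-\varepsilon)q_c(n^*)}\left|\frac{\hat M(q)}{M(q)}-1\right|\le n^{-c}\right)\ge1-n^{-c}.$$

*Proof.* Apply Lemma 1 with $\ell=\ln n^*$ and $y_\ell=y^\dagger(n^*)$. Since $\rho>1$, for large $n$ one has $h(y_-)\le(1-\theta)\ell$ and $h(y_+)\ge(1+\theta)\ell$. By Theorem 1 and Lemma 2, the following hold outside an event of probability $n^{-c}$: the function $1-\hat F$ has relative error at most $n^{-c}$ on $(-\infty,y_-]$, and no observation exceeds $y_+$.

Write $\hat M(q)=\int qe^{qy}(1-\hat F(y))\,dy$. The part $y\le y_-$ equals $M(q;-\infty,y_-)$ up to a relative error $n^{-c}$. The rest is at most $2e^{qy_+-h(y_-)}$. Lemma 1(a) then gives
$$|\hat M(q)/M(q)-1|\le n^{-c}+2e^{-d\ell}.$$
Since $\ell$ is of order $\ln n$, the claim follows after decreasing $c$. ∎

Together with Proposition 2, this identifies $q_c(n^*)$ as the highest estimable order, including its leading constant. Together with Proposition 1, the same proof shows that Theorem 1 is false for the empirical distribution function.

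### 4.3. Estimation of $q_c(n^*)$

Let $\hat m$ be the value of $\mathbb E\max_{t\in I}G^\Gamma_t$ at $\Gamma=\hat\Sigma$. Put $\hat\ell=\hat m^2/2$ and $Y_{\max}=\max_{t\le n}Y_t$, and define
$$\hat y=\hat F^{-1}\big(1-e^{-\hat\ell/2}\big),\qquad \hat\rho=\frac{\ln2}{\ln(Y_{\max}/\hat y)},\qquad \hat q_c=\frac{\hat\rho\,\hat\ell}{Y_{\max}}.$$
Where these expressions are undefined, give them any value.

**Corollary 1.** *For $F\in\mathcal C_\rho$ and any sequence of covariances satisfying (2), the ratios $\hat\ell/\ln n^*$, $\hat\rho/\rho$ and $\hat q_c/q_c(n^*)$ tend to $1$ in probability.*

*Proof.* The function $\beta^{-1}\ln\sum_{t\in I}e^{\beta x_t}$, with $\beta=\lambda^2$, is within $1$ of $\max_tx_t$. Apply (G3) of Appendix A to it, and use Lemmas 2 and 3. This gives $\hat\ell/\ln n^*\to1$.

Concentration of the Gaussian maximum gives $h(Y_{\max})/\ln n^*\to1$, hence $Y_{\max}/y^\dagger(n^*)\to1$. For fixed $x\in(0,1)$, Theorem 1 gives
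$$-\ln\big(1-\hat F(xy^\dagger(n^*))\big)/\ln n^*\to x^\rho.$$
Hence $\hat y/y^\dagger(n^*)\to2^{-1/\rho}$, and the other two limits follow. ∎

## 5. Conclusions

For Gaussian copulas satisfying (2) and marginal laws in $\mathcal C_\rho$, the order $q_c(n^*)$ proposed in [1] is the exact limit of what one record can reveal. The sample moment need not reach it. The estimator (4) does, and ignorance of the covariance costs nothing in the leading constant. The limit can itself be estimated from the record, without a correlation length.

The exponent $c$ produced by the proof is small and is not claimed to be optimal. The window $q=(1+o(1))q_c(n^*)$ is not treated. The Gaussian expectations in (4) can be evaluated by simulation, but performance at moderate $n$ has not been studied. The proof uses the rotation invariance of Gaussian vectors, and does not cover other copulas.

## Appendix A. Gaussian tools and size of the maximum

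In Appendices A and B, $n$ is large and (2) holds. Constants and $o(\cdot)$ terms depend only on the fixed parameters $a,\varepsilon,\eta,\theta$. They never depend on $r$, on $F$, or on the levels, widths and temperatures in the stated ranges. An event is *likely* if its probability is at least $1-n^{-c}$, for such a constant $c>0$.

Finitely many $G_t$ can be written as $\langle e_t,\xi\rangle$, with $|e_t|=1$ and $\xi$ standard Gaussian. Four standard facts are used.

**(G1) Concentration** [9]. If $f$ is $K$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef|\ge s)\le2e^{-s^2/2K^2}$. The expected maximum of $k$ such centred variables is at most $K\sqrt{2\ln k}$. This applies to any function of $(G_t)$ that is $K$-Lipschitz for the supremum norm.

**(G2) Variance** [10]. If $\xi$ has density proportional to $e^{-|\xi|^2/2-\phi(\xi)}$ with $\phi$ convex, then $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f|^2$. In particular, $\operatorname{Var}f(G)\le\mathbb E\sum_{s,t}r(s-t)\,\partial_sf\,\partial_tf$.

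**(G3) Interpolation** [11]. For $f$ with bounded continuous second derivatives,
$$|\mathbb Ef(G^\Gamma)-\mathbb Ef(G^{\Gamma'})|\le\tfrac12\|\Gamma-\Gamma'\|_\infty\sup_x\sum_{s,t}|\partial_s\partial_tf(x)|.$$
For $f=\ln(\alpha_0+\sum_t\alpha_te^{\beta x_t})$ with nonnegative coefficients, the last sum is at most $2\beta^2$.

**(G4) Hermite expansion and hypercontractivity** [17]. Let $\xi',\xi''$ be standard Gaussian vectors with correlation $\sigma\in[0,1]$. Let $f^{(k)}$ be the projection of $f$ on the $k$-th Wiener chaos. Then
$$\mathbb Ef_1(\xi')f_2(\xi'')=\sum_{k\ge0}\sigma^k\,\mathbb E\big[f_1^{(k)}f_2^{(k)}\big]\le\|f_1\|_{1+\sigma}\|f_2\|_{1+\sigma}.$$

Write $m=\mathbb E\max_{1\le t\le n}G_t$.

**Lemma 2.** *One has*
$$\tfrac12\sqrt a\,\lambda\le m\le\sqrt2\,\lambda,\qquad \mathbb E\max_{t\in I}G_t\ge m-2,\qquad \ln n^*=\tfrac12m^2+O(\lambda).$$
*If $\theta\in(0,1)$ and $h(y)\ge(1+\theta)\ln n^*$, then it is likely that $Y_{\max}\le y$.*

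*Proof.* By (2), each time in $\{1,\dots,n\}$ has correlation above $1/2$ with at most $8n^{1-a}$ of these times. A greedy choice gives at least $n^a/8$ times with pairwise correlations at most $1/2$. The Sudakov–Fernique comparison with independent $\mathcal N(0,1/2)$ variables gives $m\ge(1-o(1))\sqrt a\,\lambda$.

The next two bounds follow from (G1), since three translates of $I$ cover $\{1,\dots,n\}$. The maximum has variance at most $1$, so $|u^\dagger-m|\le2$. Now use $-\ln(1-\Phi(u))=u^2/2+O(\ln u)$ to obtain the formula for $\ln n^*$. In the last assertion, the same expansion gives $u(y)\ge(1+\theta/3)m$, and (G1) applies. ∎

## Appendix B. Proof of Theorem 1

It suffices to take $\varepsilon<1/3$ and prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Set
$$B=\frac{10}{\varepsilon\sqrt a},\qquad \eta_0=\frac{\varepsilon\sqrt a}{12},\qquad U_\eta=[-\eta\lambda,\,(1-\varepsilon)m].$$

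### B.1. Estimation of the covariance

**Lemma 3.** *It is likely that $\|\hat\Sigma-\Sigma\|_\infty\le Cn^{-a/10}$.*

*Proof.* Let $\delta_0=n^{-a/10}$. The covariance matrix of $(G_1,\dots,G_n)$ has operator norm at most its Frobenius norm, which is at most $\sqrt2\,n^{1-a/2}$.

Let $\phi:\mathbb R^2\to\mathbb R$ be $(2/\delta_0)$-Lipschitz and let $0\le k<N$. The averages $N^{-1}\sum_{t\in I}\phi(G_t,G_{t+k})$ and $n^{-1}\sum_{t\le n}\phi(G_t,0)$ are then $Cn^{-a/4}\delta_0^{-1}$-Lipschitz in $\xi$. By (G1), each is within $\delta_0$ of its mean, except with probability $2\exp(-cn^{a/10})$. This allows a union bound over $O(n)$ averages.

First take piecewise linear upper and lower approximations of indicator functions. At the two points $\pm10\delta_0$, the empirical distribution function of $G$ is then within $2\delta_0$ of $\Phi$. So the median of $G$ lies between these points, and at most $C\delta_0n$ values lie between them.

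Let $\psi(x)=\max(-1,\min(1,x/\delta_0))$. It follows that $s_t=\psi(G_t)$ except at $C\delta_0n$ times. Now take $\phi(x,x')=\psi(x)\psi(x')$. Sheppard's formula gives
$$\mathbb E\,\psi(G_0)\psi(G_k)=\tfrac2\pi\arcsin r(k)+O(\delta_0).$$
Thus $\max_{k<N}|\tilde r(k)-r(k)|\le C\delta_0$. Since $\Sigma$ is itself a correlation matrix, passing to $\hat\Sigma$ at most doubles the error. ∎

### B.2. A single dominant level at every temperature

For a copy $H$ of $G$, write
$$Z(\beta)=\sum_{t\in I}e^{\beta H_t},\qquad p_t=e^{\beta H_t}/Z(\beta).$$

**Lemma 4.** *There is a continuous function $g$, depending on $r$ and $n$, such that $g(\beta)\ge m-2\lambda/B$ for $\beta\in[B\lambda,2B\lambda]$ and the following holds. For fixed $\eta\in(0,1)$ and each $\beta\in[\lambda,2B\lambda]$, it is likely that*
$$\sum_{t\in I}p_t\,\mathbf 1\{|H_t-g(\beta)|\le\eta\lambda\}\ge\tfrac34. \tag{5}$$

*Proof.* **Periodization.** Let $K=\lceil\lambda\rceil$ and $P=KN$. Write $r(k)=\int\cos(k\omega)\,\mu(d\omega)$, and round $\omega$ to the nearest multiple of $2\pi/P$. This gives a $P$-periodic covariance $r^\circ$ with $|r^\circ(k)-r(k)|\le\pi/K$ for $|k|<N$. Let $H^\circ$ be a centred Gaussian series with covariance $r^\circ$, and set
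$$\Psi(\beta)=\mathbb E\ln Z(\beta),\qquad \Psi^\circ(\beta)=\mathbb E\ln\sum_{t=1}^Pe^{\beta H^\circ_t},\qquad g=(\Psi^\circ)'.$$

One period consists of $K$ identically distributed blocks of length $N$. By (G3), the free energy of one block differs from $\Psi$ by at most $\pi\beta^2/K$. By (G1), it differs from $\Psi^\circ$ by at most $\ln K+\beta\sqrt{2\ln K}$. Therefore
$$\Psi=\Psi^\circ+o(\lambda^2)\quad\text{uniformly on }[0,3B\lambda]. \tag{6}$$
By convexity, $g(\beta)\ge(\Psi^\circ(\beta)-\ln P)/\beta$. Since $\Psi(\beta)\ge\beta(m-2)$ and $\ln P=(1+o(1))\lambda^2$, the lower bound on $g$ follows.

**Curvature.** Write $H^\circ_t=\langle e_t,\xi\rangle$. Given $\xi$, draw $T\in\{1,\dots,P\}$ with probabilities proportional to $e^{\beta H^\circ_t}$. Conditionally on $T=t$, the density of $\xi$ is proportional to
$$\exp\Big(-\tfrac12|\xi|^2+\beta\langle e_t,\xi\rangle-\ln\sum_se^{\beta\langle e_s,\xi\rangle}\Big).$$
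The logarithm of the sum is convex, so (G2) gives $\operatorname{Var}(H^\circ_T\mid T=t)\le1$. By cyclic invariance, the conditional law of $H^\circ_T$ does not depend on $t$. Hence
$$(\Psi^\circ)''(\beta)=\mathbb E\operatorname{Var}(H^\circ_T\mid\xi)\le\operatorname{Var}H^\circ_T\le1. \tag{7}$$

**Concentration.** Let $s=\eta\lambda$. The $p$-mass of $\{t:\pm(H_t-g(\beta))>s\}$ is at most
$$e^{\mp sg(\beta)-s^2}\,Z(\beta\pm s)/Z(\beta).$$
By (6) and (7), the logarithm of this bound has mean at most $-s^2/2+o(\lambda^2)$. It is $(2\beta+s)$-Lipschitz in $H$ for the supremum norm. By (G1), it is likely to be at most $-s^2/4$. This proves (5). ∎

### B.3. Chaos

Let $J=\{1-N,\dots,2N\}$. For $t\in I$, set
$$\tilde p_t(H)=e^{\beta H_t}\Big/\sum_{s\in J}e^{\beta H_s}.$$
The set $J$ contains all $N$ translates of $I$ that contain $t$. Bound the denominator below by the sum over each translate in turn, and average. Stationarity gives
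$$\mathbb E\tilde p_t\le\frac1N\sum_{s\in I}\mathbb Ep_s=\frac1N. \tag{8}$$

**Lemma 5.** *Let $H',H''$ be jointly Gaussian copies of $G$ with $\mathbb EH'_sH''_t=\sigma r(s-t)$, where $0\le\sigma\le\sigma_1:=B^2/(B^2+1)$. There is $c_1=c_1(a,\varepsilon)>0$ such that, for every $\beta$,*
$$D(\sigma):=\mathbb E\sum_{s,t\in I}r(s-t)^2\,\tilde p_s(H')\,\tilde p_t(H'')\le n^{-c_1}.$$

*Proof.* The matrix $(r(s-t)^2)$ is positive semidefinite, by Schur's product theorem. So (G4) gives $D(\sigma)=\sum_kd_k\sigma^k$, with $d_k\ge0$ and $\sum_kd_k=D(1)\le1$.

Let $\sigma_0=a/4$. Since $\tilde p_t\le1$, (8) gives $\|\tilde p_t\|_{1+\sigma_0}\le N^{-1+\sigma_0}$. By (G4) and (2),
$$D(\sigma_0)\le N^{-2+2\sigma_0}\cdot2Nn^{1-a}\le6n^{-a/2}.$$
Write $\sigma_1=\sigma_0^\vartheta$ with $\vartheta\in(0,1)$. Hölder's inequality gives $D(\sigma)\le D(\sigma_1)\le D(\sigma_0)^\vartheta$. ∎

### B.4. Sensitivity and self-averaging of the free energy

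Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta\le1/\lambda$ and $x,x'\in\mathbb R^I$, define
$$L_u(x,x')=\ln\Big(1+\sum_{t\in I}\exp\Big[\lambda x'_t-3\lambda^2\chi\Big(\frac{u-x_t}{\delta}\Big)\Big]\Big).$$
When $x'=G^\Gamma$, the terms with $x_t\le u-\delta$ have total expectation at most $n\cdot n^{1/2}\cdot n^{-3}\le1/n$. Hence, for every $\Gamma$ and $x$,
$$W_\Gamma(\{t:x_t>u\})\le\mathbb EL_u(x,G^\Gamma)\le W_\Gamma(\{t:x_t>u-\delta\})+\tfrac1n. \tag{9}$$
Write $V_u(x)=\mathbb EL_u(x,G^\Sigma)$ and $w=w_\Sigma$.

**Lemma 6.** *(i) For fixed $\eta\in(0,\eta_0]$ and all $u\in U_\eta$,*
$$w(u)-w(u+\delta)\ge\delta\,n^{-16\eta^2B^2}.$$

*(ii) There are $\eta_1\in(0,\eta_0]$ and $c_2>0$, depending only on $a$ and $\varepsilon$, such that for all $u\in U_{\eta_1}$,*
$$\operatorname{Var}V_u(G)\le\delta^{-2}n^{-c_2}.$$

*Proof.* **Rotation.** Fix $\eta\le\eta_0$ and $u\in U_\eta$. Let $G'$ be an independent copy of $G$. For $b\in[0,B\lambda]$, put
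$$\beta=\sqrt{b^2+\lambda^2},\qquad H=\frac{bG+\lambda G'}{\beta},\qquad H^\perp=\frac{\lambda G-bG'}{\beta}.$$
Then $H$ and $H^\perp$ are independent copies of $G$, and $G=(bH+\lambda H^\perp)/\beta$.

The continuous function $b\mapsto bg(\beta)/\beta$ vanishes at $0$. By Lemmas 2 and 4, its value at $B\lambda$ is at least
$$(1-1/B)(m-2\lambda/B)\ge(1-\varepsilon/2)m.$$
Since $0\le u+3\eta\lambda\le(1-\varepsilon/2)m$, one can choose $b$ such that
$$bg(\beta)/\beta=u+3\eta\lambda. \tag{10}$$

Use $Z$, $p$ and $\tilde p$ for this $H$ and $\beta$, and consider three conditions:

- (a) inequality (5) holds, and $\max_{t\in I}H_t\ge(1-\varepsilon)m$;
- (b) $\sum_tp_t\mathbf 1\{|H^\perp_t|>\eta\lambda\}\le1/4$;
- (c) $p_t\le n^\eta\tilde p_t$ for all $t\in I$.

Each is likely. For (a), use Lemmas 2 and 4 and (G1). For (b), the sum has mean at most $2n^{-\eta^2/2}$, by independence of $H$ and $H^\perp$. For (c), by (G1) the logarithm of the partition function of each of the three blocks of $J$ is likely to be within $\eta\lambda^2/4$ of $\Psi(\beta)$. Let $\Omega$ be the event that all three conditions hold.

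Set
$$Q_u=\sum_{t\in I:\,G_t>u}e^{\lambda G'_t},\qquad R=e^{-bu}Z(\beta).$$
Both parts rest on the identity
$$e^{\lambda G'_t}=R\,p_t\,e^{-b(G_t-u)}. \tag{11}$$

**Proof of (i).** By (11), $Q_u\le R$. Under (a), $R\ge e^{\beta(1-\varepsilon)m-bu}\ge1$. Since $b\delta\le B$, condition (a) therefore implies
$$\ln\frac{1+Q_u}{1+Q_{u+\delta}}\ge\frac{Q_u-Q_{u+\delta}}{1+Q_u}\ge\frac{e^{-B}}2\sum_tp_t\mathbf 1\{u<G_t\le u+\delta\}.$$
The left side is always nonnegative, and its mean is $w(u)-w(u+\delta)$.

Condition (a) and the weights $p_t$ depend only on $H$. Given $H$, the variable $G_t$ is normal with mean $bH_t/\beta$ and variance in $[(B^2+1)^{-1},1]$. For the times counted in (5), this mean lies in $[u+2\eta\lambda,u+4\eta\lambda]$, by (10). For these times,
$$\mathbb P(u<G_t\le u+\delta\mid H)\ge(2\pi)^{-1/2}\,\delta\,n^{-8\eta^2(B^2+1)}.$$
Taking expectations proves (i), since $B>1$ and $n$ is large.

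**Proof of (ii).** Let $\pi_t(x,x')$ be the $t$-th term of the sum in $L_u$, multiplied by $e^{-L_u(x,x')}\mathbf 1\{x_t\ge u-\delta\}$. Then $\sum_t\pi_t\le1$, and
$$|\partial_tV_u(x)|\le C\lambda^2\delta^{-1}\,\mathbb E\pi_t(x,G').$$
Let $G''$ be a third independent copy of $G$. By (G2) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}V_u(G)\le\frac{C\lambda^4}{\delta^2}\Big(\mathbb E\sum_{s,t\in I}r(s-t)^2\,\pi_s(G,G')\,\pi_t(G,G'')\Big)^{1/2}. \tag{12}$$

On $\Omega$, conditions (a) and (b) and equation (10) show that at least half of the $p$-mass lies on times with $u+\eta\lambda\le G_t\le u+5\eta\lambda$. By (11), $Q_u\ge\frac12Rn^{-5\eta B}$. Using (11) again, and then (c), one finds on $\Omega$
$$\pi_t(G,G')\le\frac{e^{B}Rp_t}{Q_u}\le2e^Bn^{6\eta B}\,\tilde p_t(H).$$

The same holds with $G''$ in place of $G'$. The two resulting fields $H$ have correlation $b^2/\beta^2\le\sigma_1$. By Lemma 5, the expectation in (12) is at most
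$$2\,\mathbb P(\Omega^c)+Cn^{12\eta B-c_1}.$$
Taking $\eta=\eta_1:=\min(\eta_0,c_1/(24B))$ proves (ii). ∎

### B.5. Calibration

Let $\kappa=\min(c_2/10,\,a/70)$ and $\delta=n^{-\kappa}$. Fix $\eta\in(0,\eta_1]$ with $16\eta^2B^2\le\kappa$. Lemma 6(i) gives
$$w(u)-w(u+\delta)\ge\delta^2\qquad(u\in U_\eta). \tag{13}$$

Let $v_\Gamma(u)$ be the mean of $L_u$ at two independent copies of $G^\Gamma$. By (9),
$$w_\Gamma(u)\le v_\Gamma(u)\le w_\Gamma(u-\delta)+\delta^3. \tag{14}$$
Apply (G3) to (3), and to each argument of $L_u$ in turn. For all $\Gamma$, $A$ and $u$,
$$|W_\Gamma(A)-W_\Sigma(A)|+|v_\Gamma(u)-v_\Sigma(u)|\le C\lambda^4\delta^{-2}\|\Gamma-\Sigma\|_\infty. \tag{15}$$
This bound is deterministic, so it may be used when $\Gamma$ and $A$ depend on the data.

The following two events are likely.

- The right side of (15) is at most $\delta^3$ for $\Gamma=\hat\Sigma$. This follows from Lemma 3.
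- $|V_u(G)-v_\Sigma(u)|\le\delta^3$ for every $u\in U_\eta\cap\delta\mathbb Z$. By Lemma 6(ii), Chebyshev's inequality and a union bound, this fails with probability at most $C\lambda\delta^{-9}n^{-c_2}$.

Assume both. Write $A_u=\{t\in I:G_t>u\}$, and let $u\in\delta\mathbb Z$ satisfy $[u-2\delta,u+2\delta]\subset U_\eta$. By (9),
$$V_{u+\delta}(G)-\delta^3\le W_\Sigma(A_u)\le V_u(G).$$
With (14) and (15), this gives
$$w(u+\delta)-3\delta^3\le W_{\hat\Sigma}(A_u)\le w(u-\delta)+3\delta^3.$$
Inequalities (14) and (15) also give
$$w_{\hat\Sigma}(u+3\delta)\le w(u+2\delta)+2\delta^3,\qquad w_{\hat\Sigma}(u-3\delta)\ge w(u-2\delta)-2\delta^3.$$
Since $5\delta^3\le\delta^2$, (13) yields
$$w_{\hat\Sigma}(u+3\delta)\le W_{\hat\Sigma}(A_u)\le w_{\hat\Sigma}(u-3\delta).$$

The function $\Theta(u)=w_{\hat\Sigma}^{-1}(W_{\hat\Sigma}(A_u))$ is nondecreasing. It follows that
$$|\Theta(u)-u|\le4\delta\qquad\text{for all }u\in[-\eta\lambda/2,\,(1-\varepsilon)m-1]. \tag{16}$$

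Finally, $\hat F(y)=\Phi(\Theta(u(y)))$. If $1-F(y)\ge(n^*)^{-1+3\varepsilon}$, Lemma 2 gives $u(y)\le(1-\varepsilon)m-1$. There are two cases.

- If $u(y)\ge-\eta\lambda/2$, then (16) applies. The Gaussian hazard rate is $O(\lambda)$ on this range, so $(1-\hat F(y))/(1-F(y))=1+O(\lambda\delta)$.
- If $u(y)<-\eta\lambda/2$, monotonicity shows that both $F(y)$ and $\hat F(y)$ are at most $\Phi(-\eta\lambda/2+4\delta)\le n^{-c}$.

In both cases the relative error is polynomially small. This proves Theorem 1. ∎

## Appendix C. Saddle-point bounds and negative results

### C.1. Proof of Lemma 1

Write $q=z\ell/y_\ell$ and $\phi(x)=zx-x^\rho$. By regular variation and monotonicity, $h(xy_\ell)=\ell(x^\rho+o(1))$ uniformly on bounded subsets of $[0,\infty)$. Markov's inequality gives
$$\ln M(q)\ge\ell\,(\phi(x)+o(1))\qquad\text{for each fixed }x>0. \tag{17}$$
Each part is proved for all sufficiently small $\theta$, so that one value serves for both.

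**(a)** Let $x_0=(1-\varepsilon/2)^{1/(\rho-1)}$, and choose $d\in(0,1)$ with $3d\le(1-x_0)\varepsilon\rho/2$. Since $z\le(1-\varepsilon)\rho$, one has $\phi'\le-\varepsilon\rho/2$ on $[x_0,1]$. So (17) gives
$$\ln M(q)\ge\ell\,(z-1+3d+o(1)).$$

Take $\theta$ such that $2\rho\theta\le d$, $\rho(1-\theta)\ge1$ and $(1-\theta)^2\ge1-\varepsilon/2$. Then
$$M(q;y_-,y_\ell)\le e^{qy_+-h(y_-)}\le e^{\ell(z-1+2\rho\theta+o(1))}.$$
For $x\ge1$, Potter's bound [8, Theorem 1.5.6] gives
$$h(xy_\ell)\ge(1-\theta)\,\ell\,x^{\rho(1-\theta)}\ge\ell\,\big[1-\theta+(1-\varepsilon/2)\rho(x-1)\big].$$
Integration gives $M(q;y_\ell,\infty)\le(2/\varepsilon)\,e^{\ell(z-1+\theta)}$. These bounds prove (a).

**(b)** Let $x_1=(1+\varepsilon/2)^{1/(\rho-1)}$, and take $\theta$ with $1+2\theta\le x_1$. Since $z\ge(1+\varepsilon)\rho$, one has $\phi'\ge z\varepsilon/4$ on $[0,x_1]$. Also $M(q;-\infty,0)\le1$. With (17) at $x_1$, this gives
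$$\frac{M(q;-\infty,y_+)}{M(q)}\le(1+z\ell x_1)\,e^{-z\ell\varepsilon\theta/4+o(\ell)}.$$
The right side tends to $0$ uniformly in $z$. ∎

### C.2. Proof of Proposition 1

One has $\sum_{k\ge0}r(k)^2\le1+\tau/8\le\tau$ for large $n$, which is (2). Write $G=(U+V)/\sqrt2$, where $U$ has covariance $e^{-|k|/\tau}$ and $V$ is an independent standard white noise.

By Jensen's inequality, $m\ge\mathbb E\max_{t\le n}V_t/\sqrt2=(1-o(1))\lambda$. So $\ln n^*\ge(\frac12-o(1))\ln n$. Regular variation of $q_c$ gives the stated comparison of the two orders.

Apply Lemma 1(b) with $\ell=2a\ln n$ and $y_\ell=y^\dagger(n^{2a})$. Put $u_1=(1+\theta/6)\sqrt{2a}\,\lambda$. The series $U$ samples a standard Ornstein–Uhlenbeck process on an interval of length $n^a$. The supremum of that process on a unit interval has a fixed finite mean. By (G1), the event $\mathcal E=\{\max_{t\le n}U_t\le u_1\}$ therefore has probability tending to $1$. By stationarity,
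$$\mathbb E\big[S(n,q)\mathbf 1_{\mathcal E}\big]\le M(q;-\infty,y_+)+\mathbb E\big[X_1^q\,\mathbf 1\{Y_1>y_+\}\,\mathbb P(U_1\le u_1\mid G_1)\big].$$

For $q=q_n$, the first term is $o(M(q))$. If $Y_1>y_+$, then $G_1\ge(1+\theta/3)\,2\sqrt a\,\lambda$. Given $G_1$, the variable $U_1$ has law $\mathcal N(G_1/\sqrt2,1/2)$, so the conditional probability is uniformly $o(1)$. Hence the second term is also $o(M(q))$. Markov's inequality completes the proof. ∎

### C.3. Proof of Proposition 2

Suppose that $T_n$ is consistent under every $\tilde F$ of the stated form. Take $\theta$ from Lemma 1 and $\chi$ from Section B.4. Starting from $h_0=h$, construct functions $h_j$ with $h_j-h$ bounded and nonnegative. Denote the corresponding moments by $M_j$.

Given $h_{j-1}$, choose a sample size $n_j>n_{j-1}$. Write $y_j$ for the value of $y^\dagger(n^*)$ at this sample size, computed from $F$. Take $n_j$ so large that $y_j\ge2y_{j-1}$, with $y_0=1$, and that the following hold under $h_{j-1}$, with $q=q_{n_j}$:

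- $T_{n_j}\ge\frac34M_{j-1}(q)$ with probability at least $1-1/j$, by the assumed consistency;
- $Y_{\max}\le(1+\theta/2)y_j$ with probability at least $1-1/j$, by Lemma 2;
- $M_{j-1}(q;-\infty,(1+\theta)y_j)\le\frac18M_{j-1}(q)$, by Lemma 1(b).

Set
$$h_j(y)=h_{j-1}(y)+\chi\Big(\frac{y/y_j-1-\theta/2}{\theta/2}\Big).$$
Then $M_j(q)\le(\frac18+\frac1e)M_{j-1}(q)\le\frac12M_{j-1}(q)$.

Let $\tilde h=\lim_jh_j$. The difference $\tilde h-h$ is smooth and nondecreasing. It is $O(\ln y)$, and its first two derivatives are $O(1/y)$ and $O(1/y^2)$. So $\tilde F\in\mathcal C_\rho$, and the smoothness conditions of [1] are preserved.

The functions $\tilde h$ and $h_{j-1}$ agree up to $(1+\theta/2)y_j$. The two records of length $n_j$ built from the same $G$ therefore coincide with probability at least $1-1/j$. Since $\tilde M\le M_j$, it follows that under $\tilde F$,
$$\mathbb P\big(T_{n_j}\ge\tfrac32\tilde M(q_{n_j})\big)\ge1-2/j.$$
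This contradicts consistency under $\tilde F$. ∎
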